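# The Sharp Order of Near-Optimality at an Equilibrium for Online Control of Unknown Smooth Systems with Quadratic Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how closely an online controller can approach the optimal discounted quadratic cost of an unknown noise-free nonlinear system as the state tends to an equilibrium. The optimal feedback of the linearization is assumed to be stabilizing. For Jacobian-Lipschitz systems, the class treated by incremental policy iteration, we construct an arbitrarily small random perturbation of the nominal system on which every controller almost surely either fails to regulate the state or has a cost-to-go gap that is not $o(|x_k|^3)$. If the linearization is also controllable, approximately known, and has an invertible state matrix, then policy iteration on a least-squares model with vanishing probing attains $O(|x_k|^3)$ from small initial states. When the derivative of order $s-1$ is Lipschitz, for an integer $s\ge2$, the sharp exponent under the same assumptions is $s+1$.

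## I. Introduction

Policy iteration (PI) for an unknown system needs a model that is learned while the system runs. The incremental policy iteration (IPI) of Meng, Wang and Zhao [1] fits a first-order model of a Jacobian-Lipschitz system by recursive least squares. Building on the exact-model analysis of [2], their Theorem 1 bounds the value error by a term that vanishes with the iterations plus the floor

$$\frac{\gamma L_\ell\,\varepsilon_{\rm IME}}{1-\gamma}.\tag{1}$$

Here $\gamma$ is the discount factor, $L_\ell$ is the Lipschitz constant of the stage cost, and $\varepsilon_{\rm IME}$ bounds the one-step model error.

Consider a quadratic cost on a ball of radius $r$ about the equilibrium. There $L_\ell$ is of order $r$ and the Taylor remainder is of order $r^2$, so (1) is of order $r^3$. Something better seems possible. The loss of certainty equivalence is quadratic in the model error [3], which suggests $r^4$, and a noise-free controllable linear system can be identified exactly in finitely many steps [4]. This leads to the question: *Can any online controller make its excess cost smaller in order than the floor (1)?*

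Existing results do not answer it. The mismatch bounds in [5], [6] concern a given surrogate model. The impossibility theorem of Xie and Guo [7] concerns stabilization. The closest results are the regret lower bounds for linear systems of Simchowitz and Foster [8] and their successors [9], [10], which rely on stochastic noise. In the setting of [1] there is no noise, the system is time-invariant, and the state is measured exactly.

We show that the answer is no. The contributions are as follows.

i) For systems of smoothness $s$ whose linearized optimal loop is stable, no causal controller can guarantee both regulation and a gap $o(|x_k|^{s+1})$. One random input-affine perturbation defeats each controller almost surely, even if the controller is randomized and knows the nominal system (Theorem 1). The class of [1] is $s=2$.

ii) The order $|x_k|^{s+1}$ is attained from small initial states when the linearization is also controllable, approximately known, and has an invertible state matrix (Theorem 2). Around such a linear system, the two bounds also agree in their linear dependence on the size of the perturbation.

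iii) Examples locate this limit between two benchmarks. IPI without probing can retain a gap of order $|x_k|^2$, while knowledge of the Taylor polynomial gives $O(|x_k|^{2s})$.

The lower bound uses the model directions that closed-loop data cannot reveal, which go back to Polderman [11] and also underlie [8]. Random multiscale series are used for lower bounds in nonparametric regression [12]. Here such a series makes the Taylor remainder hide Polderman's directions at every scale that the closed loop visits.

## II. Preliminaries

### A. Notations

The Euclidean norm is $|\cdot|$, induced norms are $\|\cdot\|$, $e_i$ is the $i$th unit vector, and $\xi=(x,u)$. Fix an integer $s\ge2$ and put

$$\sigma:=(s+1)/2,\qquad\text{so that}\quad 1<\sigma<s,\quad s-\sigma=\sigma-1.$$

Let $\Omega\subset\mathbb R^n$ and $\mathcal U\subset\mathbb R^m$ be compact convex neighborhoods of the origin. We write $[f]_s$ for the Lipschitz constant of $D^{s-1}f$ on $\Omega\times\mathcal U$. The norm $\|f\|_s$ is the maximum of $[f]_s$ and the suprema of $\|D^jf\|$, $j<s$, on that set. The Taylor polynomial of $f$ of degree $s-1$ at the origin is $Tf$.

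### B. Model and cost function

A *plant* is a continuous map $f:\mathbb R^n\times\mathcal U\to\mathbb R^n$ with $f(0)=0$ and $\|f\|_s<\infty$. It defines the system

$$x_{k+1}=f(x_k,u_k),\qquad u_k\in\mathcal U.$$

Let $\gamma\in(0,1)$ and $\ell(x,u)=x^\top Qx+u^\top Ru$ with $Q,R\succ0$. The optimal value $V_f(x)$ is the infimum of $\sum_k\gamma^k\ell(x_k,u_k)$ over input sequences, with $x_0=x$. Where it is finite, the Bellman excess is

$$E_f(x,u):=\ell(x,u)+\gamma V_f(f(x,u))-V_f(x)\ge0 .$$

Fix a stabilizable nominal pair $(A,B)$. Let $P\succeq Q$ be the solution of its discounted Riccati equation, and set

$$S=R+\gamma B^\top PB,\qquad K=\gamma S^{-1}B^\top PA,\qquad F=A-BK.$$

Then

$$P=Q+K^\top RK+\gamma F^\top PF,\qquad RK=\gamma B^\top PF.\tag{2}$$

Since $A=(I+\gamma BR^{-1}B^\top P)F$, the matrix $F$ is invertible whenever $A$ is. For a plant with $Df(0)$ near $[A\ B]$, the corresponding matrices are $A_f,B_f,P_f,S_f,K_f,F_f$. They depend analytically on $Df(0)$.

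**Assumption 1.** The matrix $F$ is Schur. □

**Assumption 2.** The pair $(A,B)$ is controllable and $A$ is invertible. □

Assumption 1 is in force throughout. Assumption 2 is used only where stated. After a linear change of state coordinates, which affects only constants, we may assume $\|F\|<1$.

A constant is *structural* if it depends only on $(A,B,Q,R,\gamma,s)$. The letters $c,C$ denote positive structural constants, and $C_M$ may also depend on $M,\Omega,\mathcal U$. Finally, $\mathcal F(\delta,M)$ is the set of plants with $\|Df(0)-[A\ B]\|\le\delta$ and $\|f\|_s\le M$.

## III. Problem Formulation

### A. Optimal policies near the equilibrium

Both main results use the following sensitivity estimates, which are of a standard type.

**Proposition 1.** There are structural $\delta_0,\kappa>0$ and $\rho\in(0,1)$, and for each $M$ a radius $r_M>0$, such that the following hold for $\delta\le\delta_0$, $f\in\mathcal F(\delta,M)$ and $|x|\le r\le r_M$.

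(i) There is a unique optimal trajectory $(\xi_j)$ from $x$. Its first input $h_f(x)$ satisfies $h_f(0)=0$, and $h_f(x)+Kx$ has Lipschitz constant at most $C\delta+C_Mr$ on $|x|\le r$. Moreover, $|f(x,u)|\le\rho|x|$ whenever $|u-h_f(x)|\le\kappa|x|$.

(ii) $E_f(x,u)\ge c|u-h_f(x)|^2$ for all $u\in\mathcal U$, and $E_f(x,u)\le C|u-h_f(x)|^2$ if $|u-h_f(x)|\le\kappa|x|$.

(iii) If also $f+e\in\mathcal F(\delta,M)$, then
$$|h_{f+e}(x)-h_f(x)|\le C\sup_{j\ge0}\big(|e(\xi_j)|+|x|\,\|De(\xi_j)\|\big).$$

(iv) For polynomial plants $p$ of degree less than $s$ in this class, $h_p(x)$ is jointly analytic in $x$ and the coefficients of $p$, and $Dh_p(0)=-K_p$. □

*Proof. Step 1: optimal trajectories contract.* Fix a small structural $\beta>0$. We claim that, for small $\delta_0$ and $r_M$,

$$|V_f(x)-x^\top Px|\le\beta|x|^2.\tag{3}$$

We have $|f(\xi)-[A\ B]\xi|\le(\delta+C_M|\xi|)|\xi|$, so the feedback $-Kx$ gives the upper estimate. For the lower one, choose a horizon $J$ whose Riccati matrix is within $\beta/2$ of $P$. A trajectory of cost at most $C|x|^2$ has $|\xi_j|\le C\gamma^{-J/2}|x|$ for $j\le J$. Its cost over this horizon therefore differs from that of the same inputs on $(A,B)$ by at most $(C\delta+C_Mr)|x|^2$. This proves (3).

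Optimal sequences exist by compactness of $\mathcal U^{\mathbb N}$ and Fatou's lemma. An optimal first input has $|u|\le C|x|$. Combining Bellman's equation, (3) and the identity

$$\ell(x,u)+\gamma(Ax+Bu)^\top P(Ax+Bu)=x^\top Px+(u+Kx)^\top S(u+Kx)$$

gives $|u+Kx|^2\le(C\beta+C\delta+C_Mr)|x|^2$. Fix $\rho\in(\|F\|,1)$. For small $\beta,\delta_0,r_M$, every optimal trajectory has $|x_{j+1}|\le\rho|x_j|$ and inputs interior to $\mathcal U$.

*Step 2: first-order conditions.* Vary an optimal trajectory through the feedback $u=u_j-K(x-x_j)+v_j$. This loop contracts, so its cost has a Lipschitz gradient in the initial state and in each $v_j$. Let $2\lambda_j$ be the state gradient of its tail cost at time $j$, so that $|\lambda_j|\le C|x_j|$. The chain rule and stationarity in $v_j$ give

$$x_{j+1}=f(\xi_j),\quad \lambda_j=Qx_j+\gamma f_x(\xi_j)^\top\lambda_{j+1},\quad Ru_j+\gamma f_u(\xi_j)^\top\lambda_{j+1}=0.\tag{4}$$

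Write (4), together with $x_0=x$, as $\mathcal LZ+\mathcal N_f(Z)=(x,0)$. Here $Z=(x_j,u_j,\lambda_j)_j\in\ell^\infty$ and $\mathcal L$ is the linear operator obtained for $(A,B)$.

The operator $\mathcal L$ has a bounded inverse. Indeed, the substitution $\lambda_j=Px_j+\pi_j$ turns an inhomogeneous equation for $\mathcal L$ into a backward recursion for $\pi_j$ with matrix $\gamma F^\top$, followed by a forward recursion for $x_j$ with matrix $F$.

On a ball of radius $Cr$, the map $\mathcal N_f$ has Lipschitz constant $C\delta+C_Mr$. The contraction principle gives a unique small solution. It differs from the linear solution, for which $u_0=-Kx$ and $\lambda_0=Px$, by a map with Lipschitz constant $C\delta+C_Mr$. This proves (i) for small $\kappa$.

The same principle gives
$$\|Z_{f+e}-Z_f\|\le C\|\mathcal N_{f+e}(Z_f)-\mathcal N_f(Z_f)\|,$$
which yields (iii). The analytic implicit function theorem gives (iv).

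*Step 3: the excess.* The variation in Step 2 shows that
$$V_f(x')\le V_f(x)+2\lambda_0(x)^\top(x'-x)+C_M|x'-x|^2.$$
Exchanging $x$ and $x'$ gives $\nabla V_f=2\lambda_0$. On any ball $|u|\le C|x|$, the $u$-gradient of $E_f$ thus differs from $2Su$ by a map with small Lipschitz constant. This gives both inequalities of (ii) there. For larger $u$, use $E_f\ge u^\top Ru-V_f(x)$. ∎

Let $H_f$ be the Taylor polynomial of $h_{Tf}$ of degree $s-1$. It depends only on $Tf$, and does so analytically. By (iii) and (iv), for small $x$,

$$|h_f(x)-h_{Tf}(x)|\le C[f]_s|x|^s,\qquad |h_f(x)-H_f(x)|\le C_M|x|^s.\tag{5}$$

### B. Study objectives

**Definition 1 (Controller).** A controller chooses $u_k\in\mathcal U$ as a Borel function of $x_0,\dots,x_k$, the past inputs, and a random seed that is independent of the plant. □

**Definition 2 (Gap).** The gap at time $k$ is
$$G_k:=\sum_{j\ge k}\gamma^{j-k}\ell(x_j,u_j)-V_f(x_k).\qquad\square$$

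The bound in [1] is stated for the value computed on the model. The gap measures the cost actually paid, so it is defined for every controller. By Bellman's equation,

$$G_k\ge E_f(\xi_k),\qquad\text{and}\qquad G_k=\sum_{j\ge k}\gamma^{j-k}E_f(\xi_j)\quad\text{if }x_j\to0.\tag{6}$$

The objectives are to

i) bound the exponents $\alpha$ for which a controller can guarantee $x_k\to0$ and $G_k=O(|x_k|^\alpha)$, and

ii) attain the largest such exponent.

## IV. Main Results

### A. Lower bound

We first construct the perturbation $g=g_1+g_2$ for a given $\varepsilon>0$.

Enumerate the open balls of $\mathbb R^n$ with rational center and radius. For the $\nu$th ball, take a smooth $\varphi_\nu:\mathbb R^n\to[0,1]$ that is positive exactly on the ball and equals 1 near its center. Let $p_\nu(x,u)=q_\nu(x)+B_\nu u$, where $q_\nu$ is a polynomial map of degree less than $s$ with $q_\nu(0)=0$. The coefficient vector of $p_\nu$ is uniform on a unit ball. Put

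$$g_1(x,u)=\sum_\nu\varepsilon_\nu\varphi_\nu(x)p_\nu(x,u),$$

with $\varepsilon_\nu>0$ so small that the $\|\cdot\|_s$-norms of the terms always sum to at most $\varepsilon/2$.

Next let $b=\sqrt\rho$ and $\operatorname{lev}(x)=\log|x|/\log b$. A contraction by $\rho$ raises the level by at least 2. Take a smooth $\psi$ supported in $(-1,1)$ and equal to 1 on $[-\frac12,\frac12]$. Put

$$g_2(x)=\varepsilon'\sum_{l\ge1}b^{ls}\,\psi(\operatorname{lev}(x)-l)\,\omega_l,\qquad g_2(0)=0,$$

with $\omega_l$ uniform on $[-1,1)^n$. All the $p_\nu$ and $\omega_l$ are independent.

At most two terms of $g_2$ are nonzero at any point, so $\|D^jg_2(x)\|\le C\varepsilon'|x|^{s-j}$ for $j\le s$ and $x\ne0$. Choosing $\varepsilon'=c\varepsilon$ gives $\|g\|_s\le\varepsilon$ and $Tg_2=0$. In particular, for a fixed plant $f_0$ and $f=f_0+g$, the objects $H_f$ and $F_f$ do not depend on the $\omega_l$.

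The first consequence is that a controller cannot end the problem by reaching the origin exactly.

**Proposition 2.** For every controller and every $x_0\ne0$, the states of the run on $f_0+g$ are almost surely distinct and nonzero. □

*Proof.* Suppose that $x_0,\dots,x_k$ are distinct and nonzero. Some $\varphi_\nu$ is then positive at $x_k$ and zero at the earlier states. Fix $\nu$ and all the randomness except $p_\nu$. The run up to its first visit to $\{\varphi_\nu>0\}$, including the input at that visit, does not depend on $p_\nu$. If the visited state is nonzero, the next state has a density, so it almost surely avoids $0$ and all earlier states. A union over $\nu$ and induction on $k$ finish the proof. ∎

Now define the *tilts*
$$\Delta^i_f(x,u):=e_i\,\big(u-H_f(x)\big)_1,\qquad i=1,\dots,n,$$
where the subscript 1 selects the first component. A tilt nearly vanishes on nearly optimal data, yet it changes the optimal policy to first order.

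**Proposition 3.** Let $f\in\mathcal F(\delta_0/2,M)$ satisfy $|F_fx|\ge2\mu|x|$ for all $x$, where $\mu>0$. There are $c_1,C_1>0$, depending only on $\mu$ and the structural data, such that

$$c_1t|x|\le\max_i\big|H_{Tf+t\Delta_f^i}(x)-H_f(x)\big|\le C_1t|x|\tag{7}$$

for all sufficiently small $t>0$ and $|x|$, uniformly in such $f$. □

*Proof.* The tilt moves $(A_f,B_f)$ in the direction $(e_ie_1^\top K_f,\ e_ie_1^\top)$. Denote derivatives at $t=0$ by dots. Then $\dot F=-B_f\dot K$. Differentiating the first equation of (2) and using the second gives $\dot P=\gamma F_f^\top\dot PF_f$, so $\dot P=0$. The second equation then gives

$$\dot K=\gamma S_f^{-1}e_1e_i^\top P_fF_f .$$

By analyticity, the difference in (7) equals $-t\dot Kx$ up to an error of at most $C_Mt|x|(t+|x|)$. Since $P_f\succeq Q$, we have $\max_i|e_i^\top P_fF_fx|\ge c\mu|x|$, and (7) follows. ∎

**Theorem 1.** Let Assumption 1 hold, let $f_0$ be any plant with $Df_0(0)=[A\ B]$, and let $\varepsilon>0$ be sufficiently small. For every controller and every $x_0\ne0$, the run on $f=f_0+g$ almost surely never reaches the origin, and either $x_k\not\to0$ or

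$$\limsup_{k\to\infty}\frac{G_k}{|x_k|^{s+1}}>0.$$

If $A$ is invertible, this last inequality holds with "$\ge c\varepsilon$" in place of "$>0$". □

*Proof.* Fix $\mu>0$ and let $\mathcal I$ be the event that $|F_fx|\ge2\mu|x|$ for all $x$. We prove the lower bound $c(\mu)\varepsilon$ on $\mathcal I$. This suffices. The matrix $A_f$ has a density, so $F_f$ is almost surely invertible. If $A$ is invertible and $\varepsilon$ is small, then $\mathcal I$ always holds for a structural $\mu$.

*Step 1: reduction.* Let $a>0$ be a constant to be fixed in Step 3. Call a time $k$ *$a$-good* if

$$0<|x_k|\le r_1\qquad\text{and}\qquad|u_k-H_f(x_k)|\le a|x_k|^\sigma .$$

Take $r_1$ so small that (7) applies and that, on $\mathcal I$, every $a$-good time satisfies

$$\mu|x_k|\le|x_{k+1}|\le\rho|x_k|.\tag{8}$$

By (5), (6) and Proposition 1(ii), if $x_k\to0$ and $\limsup G_k/|x_k|^{s+1}<ca^2$, then all large times are $a$-good. We show that this has probability zero on $\mathcal I$.

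Suppose not. By Proposition 2 and countability, there are $k_0$ and a ball $\nu$, with center $0$ and radius $\varrho$, such that $\mathcal E=\bigcap_{k\ge k_0}\mathcal E_k$ has positive probability, where

$$\mathcal E_k=\mathcal I\cap\{|x_j|>\varrho/\rho\text{ for }j\le k_0\}\cap\{\text{the times }k_0,\dots,k\text{ are }a\text{-good}\}.$$

*Step 2: alternative plants with almost the same law.* Take a small scale $\tau>0$ and put $t=4a\tau^{\sigma-1}/c_1$. For each $i\le n$ we define a plant $f^i$ by making two changes to the random coefficients.

First, replace $p_\nu$ by $p_\nu+(t/\varepsilon_\nu)\Delta_f^i$. This adds $t\varphi_\nu\Delta^i_f$ to the plant and $t\Delta_f^i$ to its Taylor polynomial.

Second, shift the $\omega_l$ so as to hide this change. Let $k(l)$ be the first time at which the run on $f$ has $\operatorname{lev}(x_k)>l-1$. Suppose that $k=k(l)$ is finite and that

$$k\ge k_0,\qquad \mathcal E_k\text{ holds},\qquad |x_k|>\tau,\qquad \operatorname{lev}(x_k)\in[l-\tfrac12,l+\tfrac12).$$

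In this case put
$$\zeta_l^i=\frac{t\,\varphi_\nu(x_k)\Delta_f^i(\xi_k)}{\varepsilon'b^{ls}},$$
and otherwise put $\zeta_l^i=0$. Replace $\omega_l$ by $\omega_l-\zeta^i_l$, reduced modulo 2 into $[-1,1)^n$.

The run up to $\xi_{k(l)}$ does not involve $\omega_l,\omega_{l+1},\dots$. Hence $\zeta_l^i$ is a function of the seed, the polynomials and $\omega_1,\dots,\omega_{l-1}$. Given the seed and the polynomials, the shifted variables are therefore again independent and uniform.

With the other polynomials fixed, the map applied to $p_\nu$ tends to the identity in $C^1$ as $\tau\to0$. By change of variables and Scheffé's lemma, the joint law of the seed and the coefficients of $f^i$ tends in total variation to that of the seed and the coefficients of $f$.

*Step 3: the shifts seldom wrap around.* Let $\mathcal W$ be the event that $\omega_l-\zeta_l^i\notin[-1,1)^n$ for some $l$ and $i$. Conditioning as in Step 2 gives

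$$\Pr(\mathcal W)\le n\sum_i\mathbb E\sum_l|\zeta^i_l|.$$

When $\zeta_l^i\ne0$, we have $|\Delta_f^i(\xi_k)|\le a|x_k|^\sigma$ and $b^{ls}\ge c|x_k|^s$. Each time $k$ contributes to at most one $l$. Hence

$$\sum_l|\zeta_l^i|\le\frac{Ca^2}{c_1\varepsilon}\sum_{\substack{k\ge k_0:\ \mathcal E_k\text{ holds},\\ |x_k|>\tau}}\Big(\frac{\tau}{|x_k|}\Big)^{\sigma-1}\le\frac{C_2a^2}{\varepsilon}.\tag{9}$$

The last step uses (8), and $C_2$ depends only on $\mu$ and the structural data. Fix $a^2=\varepsilon/(2n^2C_2)$.

Outside $\mathcal E$, only finitely many $\mathcal E_k$ hold, so the middle expression of (9) tends to zero with $\tau$. Dominated convergence gives

$$\limsup_{\tau\to0}\Pr(\mathcal W)\le\tfrac12\Pr(\mathcal E).\tag{10}$$

*Step 4: the controller cannot tell the plants apart.* Work on $\mathcal E\setminus\mathcal W$ with $\tau<\varrho$. Let $k_\tau$ be the first time with $|x_k|\le\tau$. Then $k_\tau>k_0$ and $|x_{k_\tau}|>\mu\tau$.

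Consider $k<k_\tau$ with $\varphi_\nu(x_k)\ne0$, and let $l$ be the integer with $\operatorname{lev}(x_k)\in[l-\frac12,l+\frac12)$. Then $k>k_0$. By (8) and the definition of $\mathcal E$, every earlier state has level at most $\operatorname{lev}(x_k)-2$, and every later state has level at least $\operatorname{lev}(x_k)+2$.

Thus $k=k(l)$, and the $l$th bump equals 1 at $x_k$ and vanishes at all other states of the run. Its shift cancels the tilt at $\xi_k$ exactly. Every nonzero shift arises in this way, so

$$f^i(\xi_k)=f(\xi_k)\qquad\text{for all }k<k_\tau\text{ and all }i.$$

With the same seed, the runs on $f$ and $f^i$ coincide up to and including $\xi_{k_\tau}$.

*Step 5: contradiction.* By (7), for some $i$,
$$|H_{f^i}(x_{k_\tau})-H_f(x_{k_\tau})|\ge4a\tau^{\sigma-1}|x_{k_\tau}|\ge4a|x_{k_\tau}|^\sigma.$$
So $k_\tau$ is not $2a$-good for this $f^i$. By the upper bound in (7), every $k\in[k_0,k_\tau]$ with $|x_k|\ge C_3\tau$ is $2a$-good for $f^i$, where $C_3^{\sigma-1}=4C_1/c_1$.

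Let $X$ be the norm of the state at the first time $k\ge k_0$ that is not $2a$-good, with $X=0$ if there is none. We have shown that on $\mathcal E\setminus\mathcal W$, at least one of the $n$ plants $f^i$ has $X\in(\mu\tau,C_3\tau)$. By Step 2 and (10), the variable $X$ of the original plant satisfies

$$\liminf_{\tau\to0}\ \Pr(\mu\tau<X<C_3\tau)\ge\frac{\Pr(\mathcal E)}{2n}>0.$$

But $X$ does not depend on $\tau$, so $\Pr(0<X<C_3\tau)\to0$. This is a contradiction. ∎

### B. Attainability

Let Assumptions 1 and 2 hold. Since $F$ is invertible, we can reduce $\delta_0,\kappa,r_M$ so that, for a structural $\mu\in(0,1)$,

$$|u-h_f(x)|\le\kappa|x|\quad\Longrightarrow\quad\mu|x|\le|f(x,u)|\le\rho|x|.\tag{11}$$

Let $\mathcal P$ be the compact convex set of polynomial maps $p$ of degree less than $s$ with $p(0)=0$, $\|Dp(0)-[A\ B]\|\le\delta$, and $\|D^jp(0)\|\le M$ for $2\le j<s$. It contains $Tf$ for every $f\in\mathcal F(\delta,M)$, and it lies in $\mathcal F(\delta,M')$ for some $M'$.

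> **Algorithm 1: Model-based optimization with vanishing probing**
>
> **Input:** a bound $\varepsilon\ge[f]_s$, a pattern $d_0,\dots,d_{N-1}\in\mathbb R^m$, a gain $L\ge1$, the rate $\vartheta=\mu^{Ns}$, and the initial model $p_0(x,u)=Ax+Bu$.
>
> For each epoch $i=0,1,\dots$:
>
> 1. Set $r_i=|x_{iN}|$ and $\eta_i=\vartheta^i+L\sqrt\varepsilon\,r_i^{\sigma-1}$.
> 2. For $k=iN+j$, $0\le j<N$, compute $\hat u_k$ with $|\hat u_k-h_{p_i}(x_k)|\le|x_k|^s$, and apply $u_k=\hat u_k+\eta_ir_id_j$.
> 3. Choose $p_{i+1}\in\mathcal P$ minimizing $\sum|x_{k+1}-p(\xi_k)|^2$ over the epoch.

For $s=2$ the models are first-order, as in [1]. Step 2 is then carried out by finitely many PI steps, because PI on a linear model converges to the optimal gain from any gain of finite discounted cost ([13], applied to the matrices scaled by $\sqrt\gamma$). For $s>2$, any solver with the stated accuracy may be used.

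When $s>2$, the data lie in a thin tube and need not determine all coefficients of the model accurately. By Proposition 1(iii), only its values and first derivatives along the future optimal trajectory matter. We recover these from a linear recurrence, in the manner of Carleman linearization [14].

For a matrix $F'$, let $\chi_{F'}$ be the characteristic polynomial of $q\mapsto q\circ F'$ on scalar polynomials of degree at most $s$. Its roots are 1 and the products of between one and $s$ eigenvalues of $F'$. A polynomial $\chi=\sum_l\chi_lz^l$ acts on sequences by $(\chi\alpha)_j=\sum_l\chi_l\alpha_{j+l}$. The nominal response to the pattern is

$$y_0=0,\qquad y_{j+1}=Fy_j+Bd_j,\qquad z_j=(y_j,\ d_j-Ky_j).$$

**Proposition 4.** There are structural $N$ and $d_0,\dots,d_{N-1}$, with $|d_j|\le\kappa\mu^N/8$, such that the following holds for all $F'$ near $F$. With $\chi=\chi_{F'}$, any sequences $\alpha_j\in\mathbb R^n$ and $\Gamma_j\in\mathbb R^{n\times(n+m)}$ satisfy

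$$\sup_{j\ge0}\big(|\alpha_j|+\|\Gamma_j\|\big)\le C\max_{j<N}|\alpha_j+\Gamma_jz_j|+C\sum_{j\ge0}\big(|(\chi\alpha)_j|+\|(\chi\Gamma)_j\|\big).\tag{12}$$
□

*Proof.* The pairs $(\alpha,\Gamma)$ annihilated by $\chi_F$ form a finite-dimensional space. Given a pattern of length $N$, consider the subspace on which $\alpha_j+\Gamma_jz_j=0$ for all $j<N$.

Suppose that this subspace contains a nonzero pair. Since $\chi_F(0)\ne0$, the recurrence can be run backwards, so $(\alpha_j,\Gamma_j)\neq0$ for some $j\ge N+n$. By controllability, an extension of the pattern can give $z_j$ any value, in particular one with $\alpha_j+\Gamma_jz_j\ne0$. This lowers the dimension of the subspace. After finitely many extensions the subspace is zero, and it remains zero when the pattern is scaled down to the required size.

On solutions of the recurrence, the map from initial terms to $(\alpha_j+\Gamma_jz_j)_{j<N}$ is now injective for $F'=F$. By continuity it is uniformly bounded below for $F'$ near $F$.

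Apart from a simple root at 1, the roots of $\chi_{F'}$ have modulus at most $\rho$. Its companion matrices therefore have uniformly bounded powers. This proves (12) for solutions of the recurrence. It also shows that a general pair differs from the solution with the same initial terms by at most $C$ times the sum in (12). ∎

**Theorem 2.** Let Assumptions 1 and 2 hold. There are structural $\delta$ and $L$ with the following property. For all $M,\varepsilon>0$ there is $\bar r>0$ such that, for every $f\in\mathcal F(\delta,M)$ with $[f]_s\le\varepsilon$ and every $0<|x_0|\le\bar r$, Algorithm 1 gives

$$|x_k|\le C\rho^k|x_0|,\qquad G_k\le C\big(\vartheta^{2\lfloor k/N\rfloor}|x_k|^2+\varepsilon|x_k|^{s+1}\big)\qquad\text{for all }k.$$

Moreover, $\limsup_k G_k/|x_k|^{s+1}\le C\varepsilon$. □

*Proof.* Write $\bar p=Tf$ and $\bar h=h_{\bar p}$. We prove by induction on $k$ that, for $k$ in epoch $i$,

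$$|\hat u_k-\bar h(x_k)|\le\theta\eta_ir_i,\tag{13}$$

where $\theta\le\kappa\mu^N/8$ is a small structural constant. The parameters are chosen in the order $\theta$, then $L$ and $\delta$, then $\bar r$. The constants $C$ in Steps 1–3 do not depend on these choices.

For small $\bar r$ we have $\eta_i\le2$. As long as (13) holds, (5) and the bound on $d_j$ show step by step that (11) applies. Consequently

$$\mu^Nr_i\le r_{i+1}\le r_i,\qquad \vartheta\eta_i\le\eta_{i+1}\le\eta_i.\tag{14}$$

In epoch 0, (13) follows from Proposition 1(i) and $\eta_0\ge1$.

Now let $k$ lie in epoch $i+1$, and assume (13) at all earlier times. Put $r=r_i$ and $\eta=\eta_i$, and count time from $iN$, so that $N\le k<2N$. The definition of $\eta$ gives

$$\varepsilon r^{s-1}\le\eta^2/L^2.\tag{15}$$

*Step 1: the data follow the pattern.* Let $\xi_j^\circ=(x_j^\circ,\bar h(x_j^\circ))$ be the optimal trajectory of the model $\bar p$ from $x_0$. Thus $x^\circ_{j+1}=\Phi(x_j^\circ)$, where $\Phi(x)=\bar p(x,\bar h(x))$.

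Subtract the recursions for $\xi_j$ and $\xi_j^\circ$. Using Proposition 1(i), (13), (15) and $|f-\bar p|\le C\varepsilon r^s$, we get

$$|\xi_j-\xi_j^\circ-\eta rz_j|\le C\beta\eta r\quad(j<N),\qquad \beta:=\theta+\delta+L^{-2}+C_Mr.\tag{16}$$

Continuing the same recursion and using (14) gives $|x_k-x_k^\circ|\le C\eta r$.

*Step 2: the model is accurate along the reference.* Let $e=p_{i+1}-\bar p$. Since $\bar p\in\mathcal P$ has residuals at most $C\varepsilon r^s$, the least-squares choice gives $|e(\xi_j)|\le C\varepsilon r^s$ for $j<N$. Put

$$\alpha_j=e(\xi_j^\circ),\qquad\Gamma_j=\eta r\,De(\xi_j^\circ),\qquad W=\sup_{j\ge0}\big(|\alpha_j|+\|\Gamma_j\|\big)<\infty.$$

Taylor's formula and (16) give
$$\max_{j<N}|\alpha_j+\Gamma_jz_j|\le C\varepsilon r^s+C_M\eta^2r^2+C\beta W.$$

Let $\chi=\chi_{F_f}$, and note that $F_f=D\Phi(0)$. Composition with $\Phi$, truncated at degree $s$, is block triangular with respect to degree and has characteristic polynomial $\chi$. By the Cayley–Hamilton theorem,
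$$\sum_l\chi_l\,q(\Phi^l(x))=O(|x|^{s+1})$$
for every analytic $q$. Apply this to the entries of $e(x,\bar h(x))$ and $De(x,\bar h(x))$. The constant is uniform by Proposition 1(iv) and compactness of $\mathcal P$. Since $|x_j^\circ|\le\rho^jr$, the sum in (12) is at most $C_Mr^{s+1}$.

Choose the parameters so that $\beta$ is small enough to absorb the term $C\beta W$ in (12). With (15), this gives

$$W\le C\eta^2r\big(L^{-2}+C_M(1+\varepsilon^{-1})r\big).$$

*Step 3: the next policy is accurate.* The optimal trajectory of $\bar p$ from $x_k^\circ$ is a tail of the reference. Proposition 1(iii) therefore gives
$$|h_{p_{i+1}}(x_k^\circ)-\bar h(x_k^\circ)|\le CW/\eta.$$
The map $h_{p_{i+1}}-\bar h$ has Lipschitz constant $C\delta+C_Mr$. The solver error is at most $r^s\le\eta r\cdot r^{\sigma-1}/\sqrt\varepsilon$. Hence

$$|\hat u_k-\bar h(x_k)|\le C\eta r\Big(L^{-2}+\delta+C_M(1+\varepsilon^{-1})r+\varepsilon^{-1/2}r^{\sigma-1}\Big).$$

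For large $L$, small $\delta$ and small $\bar r$, this is at most $\theta\vartheta\mu^N\eta r\le\theta\eta_{i+1}r_{i+1}$. The induction is complete, and (11) gives the bound on the state.

*Step 4: the gap.* Return to the original time index. For $k$ in epoch $i$, (5), (13) and (15) give $|u_k-h_f(x_k)|\le C\eta_i|x_k|$. The $\eta_i$ decrease and the state contracts. Proposition 1(ii) and (6) therefore give $G_k\le C\eta_i^2|x_k|^2$, which is the stated bound.

Finally, $|x_k|\ge\mu^k|x_0|$ and $\vartheta^{2\lfloor k/N\rfloor}\le C\mu^{2sk}$. So the first term of the bound is $o(|x_k|^{s+1})$. ∎

**Corollary 1.** Let Assumptions 1 and 2 hold. Let $\varepsilon$ be sufficiently small, and then let $x_0\ne0$ be sufficiently small. For the plants $f=Ax+Bu+g$ with $\|g\|_s\le\varepsilon$,

$$c\,\varepsilon\ \le\ \inf_{\text{controllers}}\ \sup_g\ \limsup_{k\to\infty}\frac{G_k}{|x_k|^{s+1}}\ \le\ C\varepsilon .$$

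The infimum is over deterministic controllers that drive the state of each such plant to zero, and $0/0$ is read as $0$. □

*Proof.* These plants have $[f]_s\le\varepsilon$. Apply Theorems 1 and 2. ∎

**Remark 1.** At distance $|x|$ from the equilibrium, $L_\ell$ is of order $|x|$ and the Taylor remainder is of order $\varepsilon|x|^s$. In the setting of Corollary 1, the best achievable gap is of the order of their product, as in (1). More iterations, more memory or a different estimator cannot make it quadratic in the remainder. □

## V. Examples

*The benchmark of [1].* Model A of that paper is
$$f_0(x,u)=(x_2,\ -2x_1-3x_2+\sin x_1+u),$$
with $Q=I$, $R=1$ and $\gamma=0.7$. Its linearization is controllable and has $\det A=1$. Solving (2) gives

$$P\approx\begin{bmatrix}1.85&2.31\\2.31&8.10\end{bmatrix},\qquad F\approx\begin{bmatrix}0&1\\-0.15&-0.69\end{bmatrix}.$$

The spectral radius of $F$ is about $0.39$, so both assumptions hold. On small Jacobian-Lipschitz neighborhoods of Model A, and from small initial states, the best exponent is exactly 3.

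*Known Taylor polynomial.* If $Tf$ is given, the fixed feedback $h_{Tf}$ has $G_k\le C[f]_s^2|x_k|^{2s}$ near the origin, by (5), (6) and Proposition 1(ii). For $s=2$, knowing only the Jacobian at the origin gives exponent 4. The drop to $s+1$ is therefore the price of learning finitely many coefficients in closed loop.

*IPI without probing.* The following is Polderman's phenomenon [11] for the algorithm of [1]. Let the plant be linear with $A$ invertible. Take a gain $\hat K\neq K$ near $K$, with closed loop $\hat F=A-B\hat K$ and cost matrix $\hat P$. Define

$$\hat B=\gamma^{-1}\hat P^{-1}\hat F^{-\top}\hat K^\top R,\qquad \hat A=\hat F+\hat B\hat K.$$

These matrices satisfy (2), so $\hat K$ is optimal for the model $(\hat A,\hat B)$. This model tends to $(A,B)$ as $\hat K\to K$.

Start IPI with this model, the critic $\hat P$ and a previous sample generated by $u=-\hat Kx$. Since $\hat A-\hat B\hat K=A-B\hat K$, every prediction error is zero. The estimate never moves, whatever the forgetting factor, and

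$$G_k=x_k^\top(\hat P-P)x_k .$$

For $n=1$ this is a positive multiple of $x_k^2$. Thus (1) cannot bound the gap of IPI if $\varepsilon_{\rm IME}$ is measured only along the run.

## VI. Conclusions

For unknown noise-free systems with quadratic cost and smoothness $s$, the best exponent of near-optimality at an equilibrium is $s+1$ under Assumptions 1 and 2. The lower bound needs only Assumption 1. For the Jacobian-Lipschitz class, the cubic order suggested by the floor in [1] cannot be improved by any online controller, and first-order models with probing of size $|x|^{3/2}$ attain it locally.

The lower bound is asymptotic. It holds at infinitely many times rather than at every time, and it uses uncertainty in the input matrix. Sharp constants and the case of a known input matrix are not settled here.

## References

[1] Q. Meng, F. Wang, and L. Zhao, "Incremental policy iteration for unknown nonlinear systems with stability and performance guarantees," arXiv:2508.21367, 2025.

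[2] J. de Brusse, M. Granzotto, R. Postoyan, and D. Nešić, "Policy iteration for discrete-time systems with discounted costs: stability and near-optimality guarantees," arXiv:2403.19007, 2024.

[3] H. Mania, S. Tu, and B. Recht, "Certainty equivalence is efficient for linear quadratic control," in *Proc. NeurIPS*, 2019.

[4] H. J. van Waarde, "Beyond persistent excitation: online experiment design for data-driven modeling and control," *IEEE Control Systems Letters*, vol. 6, 2022.

[5] R. H. Moldenhauer, K. Worthmann, R. Postoyan, D. Nešić, and M. Granzotto, "Discounted MPC and infinite-horizon optimal control under plant-model mismatch: stability and suboptimality," arXiv:2604.08521, 2026.

[6] Y. Lin, Z. Duan, T. Li, N. Bai, and Z. Sun, "Characterizing robustness in nonlinear optimal control: from stability to optimality," arXiv:2607.07570, 2026.

[7] L.-L. Xie and L. Guo, "How much uncertainty can be dealt with by feedback?" *IEEE Trans. Automatic Control*, vol. 45, 2000.

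[8] M. Simchowitz and D. J. Foster, "Naive exploration is optimal for online LQR," in *Proc. ICML*, 2020.

[9] I. Ziemann and H. Sandberg, "Regret lower bounds for learning linear quadratic Gaussian systems," *IEEE Trans. Automatic Control*, vol. 70, 2025.

[10] Z. Liu, "Minimax regret rates for adaptive LQG control on fixed parameter sets," arXiv:2611.01739, 2026.

[11] J. W. Polderman, "On the necessity of identifying the true parameter in adaptive LQ control," *Systems & Control Letters*, vol. 8, 1986.

[12] A. Antos, L. Györfi, and M. Kohler, "Lower bounds on the rate of convergence of nonparametric regression estimates," *J. Statistical Planning and Inference*, vol. 83, 2000.

[13] G. Hewer, "An iterative technique for the computation of the steady state gains for the discrete optimal regulator," *IEEE Trans. Automatic Control*, vol. 16, 1971.

[14] T. Carleman, "Application de la théorie des équations intégrales linéaires aux systèmes d'équations différentielles non linéaires," *Acta Mathematica*, vol. 59, 1932.
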